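# Active Learning Under Self-Induced Boltzmann Weights in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a function can be learned under its own Boltzmann distribution when the dimension $d$ is large and the budget $T$ is polynomial in $d$. Consider a Gaussian process on the unit sphere with kernel $\xi(x\cdot y)$, inverse temperature $\beta\sqrt d$, and $d^p\ll T\ll d^{p+1}$. Throughout the strictly replica-symmetric phase, the optimal Bayes risk converges to the remainder of the degree-$p$ Taylor expansion of $\xi$ about $q$, the overlap of two Boltzmann samples. The classical learning curve is the same remainder about $0$. The result covers every temperature for squared exponential and Matérn kernels with long enough lengthscales. A batched design attains the limit, whereas the loss of the posterior mean grows linearly in $d$ under every strategy. In this phase, knowing the target does not improve the limiting weighted variance. At short lengthscales and low temperatures, it changes that variance from nearly $1$ to nearly $0$.

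## 1. Introduction

A surrogate for an expensive function often needs to be accurate only where the function takes extreme values. Qing, Moss and Sachs [1] formalize this as active learning under a self-induced distribution (SIDAL), in which squared error is weighted by $P_f\propto e^{\lambda f}$. They prove that the error of their Gaussian process (GP) algorithms vanishes as the budget grows in fixed dimension. Their experiments suggest that the benefit of using the target increases with dimension, and the motivating molecular systems have many coordinates.

This raises a question: *what can a SIDAL learner achieve with polynomially many queries in high dimension?* Information-gain bounds cannot answer it, because $\gamma_T/T$ does not vanish at these budgets. The target also occupies an exponentially small part of the domain, so it is unclear whether the learner can find it.

Our starting point is that a GP together with its Boltzmann weights is a mean-field spin glass. The answer is expressed through the Taylor remainder

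$$\rho_p(r)=\xi(1)-\sum_{l=0}^{p}\frac{\xi^{(l)}(r)}{l!}(1-r)^l .$$

The table gives the best achievable Boltzmann-weighted posterior variance as $d\to\infty$.

| Design | Replica-symmetric phase | Short lengthscale, low temperature |
|---|---|---|
| Non-adaptive | $\rho_p(0)$ | $\ge 1-\epsilon$ |
| Adaptive (SIDAL) | $\rho_p(q)$ | $\ge 1-\epsilon$ |
| Known-target | $\rho_p(q)$ | $\le\epsilon$ |

**Contributions.**

- We show that $\rho_p(q)$ is also the exact limiting Bayes risk, optimized over all strategies and estimators, and we give a design attaining it (Theorem 4.1).
- We determine the optimal loss of the posterior mean, the estimator used in [1]. It is $\beta^2\rho_p(q)^2d+o(d)$.
- We show that the non-adaptive Bayes risk stays bounded below as the temperature falls, while the adaptive risk tends to zero (Theorem 4.2).
- We show that outside the replica-symmetric phase an unknown target can have an almost maximal cost in weighted variance (Theorem 4.4).

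## 2. Preliminaries

### 2.1. Gaussian Processes

Let $\mathcal X$ be the unit sphere of $\mathbb R^d$, with volume normalized to one, and let $f\sim\mathcal{GP}(0,k)$. A query $x_t\in\mathcal X$ returns $y_t=f(x_t)+\varepsilon_t$, with independent $\mathcal N(0,\tau^2)$ noise and fixed $\tau\ge0$. Given data $\mathcal D_t$, the posterior has mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2$.

Write $\|\cdot\|$ for the norm of the reproducing kernel Hilbert space $\mathcal H$. Let $\Pi$ be the projection onto the span of the $k(x_t,\cdot)$, $t\le T$. The posterior covariance dominates $I-\Pi$. Hence, for any signed measure $\omega$ and any $h\in\mathcal H$ vanishing at the queries,

$$\|h\|^2\iint k_T\,d\omega\,d\omega\ \ge\ \Big(\int h\,d\omega\Big)^2. \tag{1}$$

### 2.2. Regularity Assumptions

**Assumption 2.1 (Radial Kernel).** $k(x,y)=\int e^{-s|x-y|^2/2}\pi(ds)$ for a probability measure $\pi$ on $(0,\infty)$ that has finite second moment and does not depend on $d$.

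This includes squared exponential (SE) kernels and Matérn-$\nu$ kernels with $\nu>2$. Sample paths are $C^1$. On $\mathcal X$ we have $k(x,y)=\xi(x\cdot y)$, where

$$\xi(t)=\int e^{s(t-1)}\pi(ds)=\sum_{i\ge0}\xi_it^i,\qquad \xi_i>0,\quad \xi(1)=1 .$$

The functions $\xi,\xi',\xi''$ are positive and increasing on $[-1,1]$. The remainder

$$\rho_p(r)=\sum_i\xi_i\sum_{l>p}\binom il(1-r)^lr^{i-l} \tag{2}$$

is continuous and decreases strictly to $\rho_p(1)=0$. Since $\mathbb E(f(x)-f(y))^2\le\xi'(1)|x-y|^2$, every $\sigma_t$ is $\sqrt{\xi'(1)}$-Lipschitz, and the Sudakov–Fernique inequality gives $\mathbb E\max f\le\sqrt{d\,\xi'(1)}$.

Writing $f(x)=\sum_i\sqrt{\xi_i}\langle J_i,x^{\otimes i}\rangle$ with independent standard Gaussian tensors $J_i$ extends $f$ and $\mu_t$ to the unit ball. Queries remain on the sphere.

## 3. Problem Setting and Performance Analysis

Let $P_f=e^{\lambda f}/Z_f$ and $\mathcal L(\hat f)=\mathbb E_{x\sim P_f}(\hat f(x)-f(x))^2$. By symmetry we take $\lambda\ge0$. All limits are as $d\to\infty$ with $\lambda/\sqrt d\to\beta\in[0,\infty)$. This corresponds to an energy of variance $d$ at a fixed temperature.

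A *strategy* chooses each query from past data and private randomness. A *known-target design* may depend on $f$ arbitrarily, with $\sigma_T^2$ computed from its points by the usual formula. *Replicas* $X=X^0,X^1,\dots$ are independent draws from $P_f$, given $f$ and the data. Their *overlaps* are $R_{ab}=X^a\cdot X^b$. We study

$$\mathcal R=\inf_{\hat f}\mathbb E\,\mathcal L(\hat f),\qquad \mathcal V=\mathbb E\,\sigma_T^2(X).$$

The first is the Bayes risk. The second is the weighted variance that the acquisition functions of [1] aim to reduce.

**Assumption 3.1 (Strict Replica Symmetry).** There is $q\in[0,1)$ such that, with $\kappa=\beta^2(1-q)^2$, we have $\kappa\xi'(q)=q$, $\kappa\xi''(q)<1$, and

$$\Gamma(u):=\beta^2\big[\xi(u)-\xi(q)-\xi'(q)(u-q)\big]+\frac{u-q}{1-q}+\log\frac{1-u}{1-q}<0\quad\text{for }q<u<1 .$$

A root $q$ always exists by continuity. Since $\Gamma(q)=\Gamma'(q)=0$ and $\Gamma''(u)=\beta^2\xi''(u)-(1-u)^{-2}$, it suffices that $\kappa\xi''(1)<1$. This holds in two main cases:

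- For every kernel, when $\beta^2\xi''(1)<1$.
- For every $\beta$, when $\xi''(1)\le\xi'(1)$, because then $\xi'(q)>\xi'(1)-(1-q)\xi''(1)\ge q\xi''(1)$. This means lengthscale $\ell\ge1$ for SE, and $\ell^2\ge\nu/(\nu-2)$ for Matérn.

Under the assumption, $\kappa\xi'(u)-u$ decreases strictly on $[-1,q]$, so

$$\kappa\xi'(u)>u\quad\text{for }-1\le u<q. \tag{3}$$

The test point carries information about $f$, so risk and posterior variance are different quantities. The first lemma relates them.

**Lemma 3.2 (Risk to Variance Bounds).** *For every strategy:*

*(a) $\mathcal R\le\mathcal V$.*

*(b) With $Y=\sigma_T^2(X)-\int k_T(X,y)P_f(y)\,dy$, we have $\lambda^2(\mathbb EY)^2\le\mathbb E\mathcal L(\mu_T)\le\mathcal V+\lambda^2\mathbb EY^2$.*

*(c) If $h\in\mathcal H$ is a bounded function of $(\mathcal D_T,X^0,\dots,X^n)$ and vanishes at the queries, then*

$$\mathcal R\ge\frac{(\mathbb E\,h(X))^2}{\mathbb E\|h\|^2+(n+1)\lambda^2\,\mathbb E\operatorname{Var}_{P_f}h}.$$

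Since $\lambda^2$ has order $d$, part (c) requires a function that is large at $X$ but has variance $o(1/d)$ under $P_f$. Call a random probability measure on $\mathcal X$ *$r$-spread* if its replicas satisfy $R_{12}\to r$ in probability and $\mathbb E|R_{13}-R_{23}|^{2j}=O(d^{-j})$ for every $j\ge1$.

**Lemma 3.3 (Spread of the Target).** *Under Assumptions 2.1 and 3.1, $P_f$ is $q$-spread.*

**Lemma 3.4 (Unobserved Taylor Remainder).** *Let $p\ge1$ and $r<1$, and let $P$ be $r$-spread. Take any design of size $T=o(d^{p+1})$, possibly depending on $P$. For each $\epsilon>0$ there are a fixed $n$ and a function $h\in\mathcal H$ of the design and the replicas $X^0,\dots,X^n$ of $P$ such that:*

1. *$h$ vanishes at the queries, and $\|h\|$ is bounded uniformly in $d$;*
2. *$h(X)\ge\rho_p(r)-\epsilon$ and $\|h\|^2\le\rho_p(r)+\epsilon$ with probability tending to one;*
3. *$\int h\,dP\to0$ in probability, and $\mathbb E\operatorname{Var}_Ph=o(1/d)$.*

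*In particular, by (1), $\sigma_T^2(X)\ge\rho_p(r)-o_{\mathbb P}(1)$.*

## 4. Methodology

### 4.1. Proposed Algorithm

For $|m|<1$ let $\operatorname{Band}(m)=\{x\in\mathcal X:(x-m)\cdot m=0\}$, so that $\operatorname{Band}(0)=\mathcal X$. The target concentrates near one band. Sampling a band reveals the gradient at its center in the directions along the band, and this tells us how to move the center.

Set $q_0=0$ and $q_{j+1}=\kappa\xi'(q_j)$. For $\beta>0$, (3) shows that $q_j$ increases strictly to $q$. For $\beta=0$ take $K=0$ below.

**Algorithm 1 (Band Sampling).** Start at $\hat m_0=0$. For $j=0,\dots,K$:

1. Query $\lfloor T/(K+1)\rfloor$ independent uniform points of $\operatorname{Band}(\hat m_j)$, and update the posterior mean $\mu$.
2. If $j<K$, project $\nabla\mu(\hat m_j)-\nabla\mu(\hat m_{j-1})$ onto $\{\hat m_1,\dots,\hat m_j\}^\perp$, omitting the second gradient when $j=0$. Normalize the result to a unit vector $\hat e_{j+1}$, and set $\hat m_{j+1}=\hat m_j+\sqrt{q_{j+1}-q_j}\,\hat e_{j+1}$.

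Return the Bayes estimator $\hat f^\star(x)=\mathbb E[P_f(x)f(x)\mid\mathcal D_T]\big/\mathbb E[P_f(x)\mid\mathcal D_T]$ identified in [1].

### 4.2. Theoretical Analysis

**Theorem 4.1 (Exact Terminal Risk).** *Under Assumptions 2.1 and 3.1, let $p\ge1$ be an integer, with $T/d^p\to\infty$ and $T/d^{p+1}\to0$. With infima over all strategies,*

$$\inf\mathcal R\to\rho_p(q),\qquad \inf\mathcal V\to\rho_p(q),\qquad \frac1d\inf\mathbb E\mathcal L(\mu_T)\to\beta^2\rho_p(q)^2 .$$

*The design of Algorithm 1 attains all three limits when $K\to\infty$ slowly enough.*

The budget fixes the degree of the expansion, and the temperature fixes its base point. If $\lambda=o(\sqrt d)$, then $q=0$ and self-induced weighting gives no gain in the limit.

The third limit reflects selection bias. A Boltzmann sample favors points where the unlearned part of $f$ is large, and the posterior mean underestimates $f$ there by about $\lambda\rho_p(q)$.

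**Theorem 4.2 (Known-Target and Non-Adaptive Designs).** *Under the same conditions:*

*(a) Every known-target design has $\liminf\mathcal V\ge\rho_p(q)$.*

*(b) Over non-adaptive designs, $\inf\mathcal V\to\rho_p(0)$ and $\liminf\,\inf\mathcal R\ge c(\xi,p)>0$, where $c(\xi,p)$ does not depend on $\beta$.*

When $\xi''(1)\le\xi'(1)$, we may let $\beta\to\infty$. Then $q\to1$ and $\rho_p(q)\to0$, so adaptivity improves the Bayes risk by an arbitrarily large factor.

### 4.3. Beyond Replica Symmetry

The next result limits how much of the sphere any design can learn well.

**Proposition 4.3 (Volume of the Learned Region).** *Under Assumption 2.1, fix $p\ge1$, $r\in(0,1)$ and $\epsilon>0$, and let $T=o(d^{p+1})$. For large $d$, every design of at most $T$ points satisfies*

$$\operatorname{vol}\{x:\sigma_T^2(x)\le\rho_p(r)-\epsilon\}\le(1-r)^{d/2}.$$

It implies that Assumption 3.1 cannot simply be dropped from the comparison with known-target designs.

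**Theorem 4.4 (Cost of an Unknown Target).** *Fix $p\ge1$ and $\epsilon>0$. For the SE kernel there is $\ell_0>0$, and for each $\ell\le\ell_0$ there is $\beta_0$, such that the following holds. If $\beta\ge\beta_0$, $T\to\infty$ and $T=o(d^{p+1})$, then every strategy has $\liminf\mathcal V\ge1-\epsilon$, while placing all queries at one draw from $P_f$ gives $\limsup\mathcal V\le\epsilon$.*

Neither $\ell_0$ nor $\beta_0$ depends on $d$. All proofs are in Appendix B.

## 5. Example

For the SE kernel, $\rho_p(r)$ is the probability that a Poisson variable of mean $(1-r)/\ell^2$ exceeds $p$. For $\ell=1$ we have $\beta^2=qe^{1-q}/(1-q)^2$, and Theorem 4.1 gives these limiting risks.

| $\beta$ | $q$ | $d\ll T\ll d^2$ | $d^2\ll T\ll d^3$ |
|---|---|---|---|
| 0 | 0 | 0.264 | 0.080 |
| 1.82 | 0.5 | 0.090 | 0.014 |
| 9.97 | 0.9 | 0.0047 | 0.00015 |

In the last row, any superlinear adaptive budget reaches $\mathcal V\approx0.0047$. Every non-adaptive design with $o(d^4)$ queries has $\liminf\mathcal V\ge\rho_3(0)\approx0.019$.

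## 6. Conclusions

In the replica-symmetric phase, SIDAL at polynomial budgets amounts to Taylor approximation about a center that the learner can find with slightly more than $d$ queries. Lower temperature then reduces the optimal risk, provided the estimator corrects for selection bias. At short lengthscales and low temperatures, no polynomial budget fixed in advance suffices to learn the region carrying the target.

## References

1. J. Qing, H. Moss, M. Sachs. Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654.
2. Z. Huang, F. Bickford Smith, T. Rainforth. Loss-driven Bayesian active learning. arXiv:2604.11995.
3. D. Li. Robust surrogate-based Bayesian inference via sampling-based adaptive active learning. arXiv:2608.00841.
4. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
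5. L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.
6. M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Relat. Fields*, 2006.
7. W.-K. Chen. The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.*, 2013.
8. B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
9. F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.
10. D. Panchenko, M. Talagrand. On the overlap in the multiple spherical SK models. *Ann. Probab.*, 2007.
11. E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
12. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
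13. M. Sellke. Optimizing mean field spin glasses with external field. arXiv:2105.03506.
14. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
15. S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763.
16. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

## A. Related Works

Besides [1], weighted losses and annealed acquisition rules for GP surrogates are studied in [2, 3]. We know of no earlier limiting risk for a self-induced target as the dimension grows.

For uniform training and test points, kernel methods with $d^p\ll T\ll d^{p+1}$ learn the part of the target of degree at most $p$ [4], and the transitions between degrees are described in [5]. The limit $\rho_p(0)$ in Theorem 4.2(b) is this known curve. In our setting the queries are adaptive and the test distribution depends on $f$.

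Several tools are borrowed. Expanding a spin glass about the center of a band is Subag's approach [11]. The recursion for $q_j$ and the use of gradients to find a center come from Bolthausen [12] and Sellke [13]. We need a version that uses noisy values on the sphere and tracks actual Boltzmann samples. Lemma 3.3 uses the Guerra–Talagrand interpolation [6, 9, 10] and a cavity-type moment computation, and we claim no novelty for it. The Brascamp–Lieb step in Lemma 3.2(a) appears in [15] for Gaussian softmax weights. Lemma 3.2(c) is a van Trees inequality [16].

## B. Theoretical Analysis

We repeatedly use Gaussian integration by parts. Let $\omega$ be a linear functional of $f$ with $\operatorname{Cov}(\omega,f(y))=h(y)$, and let $F$ be a bounded function of $X^1,\dots,X^n$. The functional may also depend on these replicas. Then

$$\mathbb E[\omega F]=\lambda\,\mathbb E\Big[F\Big(\sum_{a\le n}h(X^a)-n\,h(X^{n+1})\Big)\Big]. \tag{4}$$

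We also use two standard volume bounds. The cap $\{x_1\ge t\}$, $t\in[0,1]$, has volume at most $(1-t^2)^{(d-1)/2}$. A cap of Euclidean radius $s\le1$ has volume at least $(s/3)^d$.

### B.1. Lemma 3.2

(a) Given $\mathcal D_T$ and $X=x$, the law of $f$ is the Gaussian posterior reweighted by $P_f(x)$. This weight is log-concave in $f$, because $\log Z_f$ is convex. By [14], a log-concave reweighting of a Gaussian does not increase the variance of any linear functional. To apply this here, truncate a uniformly convergent series for the posterior and pass to the limit, using $P_f(x)\le e^{2\lambda\sup|f|}$. Therefore

$$\mathcal R=\mathbb E\operatorname{Var}(f(X)\mid\mathcal D_T,X)\le\mathcal V .$$

(b) Applying (4) to $f-\mu_T$ under the posterior gives $\hat f^\star(X)-\mu_T(X)=\lambda\mathbb E[Y\mid\mathcal D_T,X]$. Hence

$$\mathbb E\mathcal L(\mu_T)=\mathcal R+\lambda^2\,\mathbb E\big(\mathbb E[Y\mid\mathcal D_T,X]^2\big).$$

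Both bounds follow from (a) and Jensen's inequality.

(c) Fix $\mathcal D_T$ and points $x^0,\dots,x^n$, and hence $h$. Since $\Pi h=0$, under the posterior $f=f^\circ+\omega h$, where $\omega\sim\mathcal N(0,\|h\|^{-2})$ is independent of $f^\circ$. Conditioning further on $f^\circ$ and on $X^a=x^a$ gives $\omega$ a density proportional to $e^{-U}$, where

$$U(\omega)=\tfrac12\|h\|^2\omega^2-\lambda\omega\sum_ah(x^a)+(n+1)\log Z_{f^\circ+\omega h}.$$

Put $U=0$ if $h=0$. Integration by parts gives $\mathbb E[U'\cdot(f(X)-\hat f(X))]=\mathbb Eh(X)$ and

$$\mathbb EU'^2=\mathbb EU''=\mathbb E\|h\|^2+(n+1)\lambda^2\mathbb E\operatorname{Var}_{P_f}h .$$

Cauchy–Schwarz completes the proof. ∎

### B.2. Lemma 3.3

The first three parts show that for each $\eta>0$ there is $c>0$ such that, for large $d$,

$$\mathbb P(|R_{12}-q|>\eta)\le e^{-cd}. \tag{5}$$

The fourth part derives the moment bounds. When computing expected log partition functions we may take $\lambda=\beta\sqrt d$, at a cost of $o(d)$.

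**Part 1: the free energy.** The Crisanti–Sommers formula ([6, 7]; see [8, Theorem 1.1]) states that

$$\frac1d\mathbb E\log Z_f\to\Phi:=\inf_G\frac12\Big[\beta^2\int_0^1G\xi'+\int_0^{\hat q}\frac{dt}{\int_t^1G}+\log(1-\hat q)\Big].$$

Here $G$ ranges over distribution functions on $[0,1]$ with $G(\hat q)=1$ for some $\hat q<1$. The formula extends from polynomials to our $\xi$, since truncation at degree $M$ changes either side by at most $\frac12\beta^2\sum_{i>M}\xi_i$. The constant term $\xi_0$ has no effect.

The functional is convex. Its derivative at $\mathbf 1_{[q,1]}$ towards $G$ is $-\frac12\int\Gamma_0\,dG$, where $\Gamma_0=\Gamma$ on $[q,1)$ and $\Gamma_0(u)=-(1-q)^{-2}\int_u^q(\kappa\xi'(t)-t)\,dt$ for $u<q$. By Assumption 3.1 and (3), $\Gamma_0\le0$. So $\mathbf 1_{[q,1]}$ is optimal, and

$$2\Phi=\beta^2(1-\xi(q))+\frac q{1-q}+\log(1-q).$$

**Part 2: a bound for two replicas.** Write $[a,b]$ for the $2\times2$ matrix with diagonal entries $a$ and off-diagonal entries $b$. Scalar functions act entrywise. Put $Q=[1,u]$, $\vartheta(t)=t\xi'(t)-\xi(t)$, and

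$$\Omega=\{(x^1,x^2):|x^1\cdot x^2-u|\le\delta\},\qquad Z(\Omega)=\int_\Omega e^{\lambda f(x^1)+\lambda f(x^2)} .$$

Take symmetric $A,B$ with entries in $[-1,1]$ and $0\preceq\xi'(A)\preceq\xi'(B)$. Take $\zeta\in(0,1]$ and $\Lambda$ with $\Lambda_0:=\Lambda-\zeta\beta^2(\xi'(B)-\xi'(A))\succ0$. We claim that $d^{-1}\mathbb E\log Z(\Omega)\le\mathcal P+O(\delta)+o(1)$, where

$$\begin{aligned}\mathcal P={}&\frac{\beta^2}2\sum_{i,j}\big[\xi(Q_{ij})-Q_{ij}\xi'(B_{ij})+(1-\zeta)\vartheta(B_{ij})+\zeta\vartheta(A_{ij})\big]\\&+\frac12\Big[\operatorname{tr}\Lambda Q-2-\log\det\Lambda+\frac1\zeta\log\frac{\det\Lambda}{\det\Lambda_0}+\beta^2\operatorname{tr}\Lambda_0^{-1}\xi'(A)\Big].\end{aligned}$$

Let $z,z'\in\mathbb R^{d\times2}$ be independent, with i.i.d. centered Gaussian rows of covariances $\beta^2\xi'(A)$ and $\beta^2(\xi'(B)-\xi'(A))$. Define

$$Z_t=\int_\Omega\exp\sum_{i=1}^2\Big(\sqrt t\,\lambda f(x^i)+\sqrt{(1-t)d}\,(z+z')_i\cdot x^i\Big),\qquad\varphi(t)=\frac1{\zeta d}\mathbb E\log\mathbb E_{z'}Z_t^\zeta .$$

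With $D_A(R)=\sum_{i,j}[\xi(R_{ij})-\xi'(A_{ij})R_{ij}]$, Gaussian integration by parts gives

$$\varphi'(t)=\frac{\beta^2}2\,\mathbb E\big[D_B(R^{(0)})-(1-\zeta)D_B(R^{(1)})-\zeta D_A(R^{(2)})\big].$$

Here $z'$ is reweighted by $Z_t^\zeta$, and pairs are drawn from the Gibbs measure of $Z_t$. The matrix $R^{(0)}$ contains the overlaps of a pair with itself, so it equals $Q+O(\delta)$. The matrices $R^{(1)}$ and $R^{(2)}$ contain the overlaps of two pairs drawn with the same $z'$ and with conditionally independent $z'$, respectively. Convexity of $\xi$ gives $D_A\ge-\sum\vartheta(A_{ij})$, and likewise for $B$. So $\varphi'$ is at most the first line of $\mathcal P$ plus $O(\delta)$.

To bound $\varphi(0)$, let $y\in\mathbb R^{d\times2}$ be standard Gaussian, with columns $r_i\sqrt d\,x^i$ in polar form. For any $w\in\mathbb R^{d\times2}$,

$$\mathbb E\,e^{\operatorname{tr}w^\top y+\frac12\operatorname{tr}y(I-\Lambda)y^\top}=(\det\Lambda)^{-d/2}e^{\frac12\operatorname{tr}w\Lambda^{-1}w^\top}.$$

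Shorten one end of $[1-\delta,1+\delta]$ so that $r_i$ has conditional mean $1$ on it. For large $d$ this interval has probability at least $1/3$. Restrict the expectation to such $r_1,r_2$ and to $\Omega$, and apply Jensen's inequality in $r_1,r_2$. Uniformly in $w$,

$$\log\int_\Omega e^{\sqrt d\sum_iw_i\cdot x^i}\le\frac d2\big[\operatorname{tr}\Lambda Q-2-\log\det\Lambda+O(\delta)+o(1)\big]+\frac12\operatorname{tr}w\Lambda^{-1}w^\top .$$

Setting $w=z+z'$ and evaluating the Gaussian integrals gives the second line of $\mathcal P$. This proves the claim.

**Part 3: choice of parameters.** Let $L=1/(1-q)$, so that $\beta^2\xi'(q)=qL^2$. We show that $\mathcal P<2\Phi$ is attainable for each $u\in(-1,1)\setminus\{q\}$.

For $u<q$ take $A=B=[q,u]$ and $\Lambda=[L,a]$. This is admissible since $0<\xi'(u)<\xi'(q)$. At $a=0$ we have $\mathcal P=2\Phi$ and $\partial_a\mathcal P=u-\kappa\xi'(u)$, which is negative by (3).

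For $u>q$ put $\Delta=\beta^2(\xi'(u)-\xi'(q))$ and $L_1=L+\Delta$. Take $A=[q,q]$, $B=[u,u]$, $\zeta=s/2$ and $\Lambda=[L_1,a]$. Then

$$\begin{aligned}\mathcal P={}&\beta^2[1-\xi'(u)+(1-s)\vartheta(u)+s\vartheta(q)]+L_1+au-1-\tfrac12\log(L_1^2-a^2)\\&+\frac1s\log\frac{L_1+a}{L_1+a-s\Delta}+\frac{\beta^2\xi'(q)}{L_1+a-s\Delta}.\end{aligned}$$

At the interior point $(a,s)=(0,1)$ we have $\mathcal P=2\Phi$ and

$$\partial_a\mathcal P=u-1+\frac1{L_1},\qquad\partial_s\mathcal P=\beta^2(\vartheta(q)-\vartheta(u))+\Delta-\log\frac{L_1}L .$$

If the first derivative vanishes, then $L_1=1/(1-u)$ and the second equals $\Gamma(u)<0$. The gradient is therefore nonzero, and $\mathcal P<2\Phi$ at a nearby point.

For $u=\pm1$, use $\mathbb E\log Z(\Omega)\le2\lambda\mathbb E\max f+\frac{d-1}2\log(2\delta)$ with small $\delta$.

By compactness, finitely many windows cover $\{|u-q|\ge\eta\}$, each with $\mathbb E\log(Z(\Omega)/Z_f^2)\le-c'd$. This logarithm is $4\lambda$-Lipschitz in the underlying Gaussians, so Gaussian concentration gives (5).

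**Part 4: moments.** Let $v=X^1-X^2$ and $S_a=v\cdot X^a$ for $a\ge3$. Fix $j$ and put $N=\|S_3\|_{L^{2j}}$. Let $n\in\{3,4\}$, and let $F$ be a homogeneous polynomial of degree $2j-1$ in $S_3,\dots,S_n$.

As a function of $X^3$, the tangent field $w=v-S_3X^3$ has divergence $-(d-1)S_3$. Integrate by parts on the sphere and apply (4) to $w\cdot\nabla f(X^3)$. With $U_a=\xi'(R_{3a})\,w\cdot X^a$, this gives

$$(d-1)\mathbb E[FS_3]=\mathbb E\big[|w|^2\partial_{S_3}F\big]+\lambda^2\,\mathbb E\Big[F\Big(\sum_{a\le n}U_a-nU_{n+1}\Big)\Big].$$

We have $U_3=0$. When all overlaps of distinct replicas lie within a small $\eta$ of $q$,

$$U_1+U_2=S_3\big[(1-q)\xi''(q)-2q\xi'(q)\big],\qquad U_a=\xi'(q)(S_a-qS_3)\quad(a\ge4),$$

up to errors $O(\eta\sum_a|S_a|)$. Put $\gamma=\beta^2\xi'(q)$ and $\alpha=(1-\kappa\xi''(q))/(1-q)>0$. Using (5) and $(1-q)^2\gamma=q$, for large $d$ we obtain

$$\mathbb E\Big[F\Big((\alpha-\gamma)S_3-\gamma\sum_{a=4}^nS_a+n\gamma S_{n+1}\Big)\Big]=O(\mathcal E),\qquad\mathcal E=\frac{N^{2j-2}}d+\eta N^{2j}+e^{-cd}.$$

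The implied constant does not depend on $\eta$.

Take $n=4$ and $F=(S_3-S_4)^{2j-1}$. By exchangeability the left side is $\frac\alpha2\mathbb E(S_3-S_4)^{2j}$, so this moment is $O(\mathcal E)$. Next take $n=3$ and $F=S_3^{2j-1}$. Hölder's inequality gives

$$(\alpha+2\gamma)N^{2j}\le3\gamma N^{2j-1}\|S_3-S_4\|_{L^{2j}}+O(\mathcal E).$$

By Young's inequality $N^{2j}=O(\mathcal E)$. Choosing $\eta$ small yields $N^2=O(1/d)$. ∎

### B.3. Lemma 3.4

We use the replicas to choose a base point. Let $m=\frac1n\sum_{a=1}^nX^a$, $v=X-m$, and

$$g(y)=\sum_{i\le M}\xi_i\sum_{l>p}\binom il(v\cdot y)^l(m\cdot y)^{i-l},\qquad h=g-\Pi g .$$

We compute in the space $\mathcal H$ of the extension to the ball, for which (1) and Lemma 3.2(c) hold with the same proofs. There, homogeneous polynomials of different degrees are orthogonal, and

$$\Big\langle\prod_{a\le i}(u_a\cdot y),\prod_{b\le i}(u'_b\cdot y)\Big\rangle=\frac{\operatorname{perm}(u_a\cdot u'_b)}{i!\,\xi_i}. \tag{6}$$

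In probability, $m\cdot X\to r$ and $v\cdot X\to1-r$, while $(|m|^2,m\cdot v,|v|^2)\to(r,0,1-r)+O(1/n)$. By (2) and (6), $g(X)$ and $\|g\|^2$ converge to constants within $\epsilon/2$ of $\rho_p(r)$, if we choose $M$ and then $n$ large. The norm $\|g\|$ is uniformly bounded. Also $g(X^{n+1})\to0$ in probability, because $v\cdot X^{n+1}\to0$.

Build $g'$ from a disjoint set of replicas, with vectors $m',v'$. By (6), each term of $\langle g,g'\rangle$ has at least $p+1$ factors from $\{v\cdot v',v\cdot m'\}$. Each such factor is a fixed linear combination of differences $R_{0b}-R_{ab}$ with distinct $0,a,b$. Hence $C_g=\mathbb E[g\otimes g\mid P]$ satisfies

$$\mathbb E\|C_g\|_{\rm HS}^2=\mathbb E\langle g,g'\rangle^2=O(d^{-p-1}).$$

Given $P$, the replicas are independent of $\Pi$, which has rank at most $T$. Therefore

$$\mathbb E\|\Pi g\|^2=\mathbb E\operatorname{tr}(\Pi C_g)\le\sqrt T\,\mathbb E\|C_g\|_{\rm HS}\to0. \tag{7}$$

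Since $\sup|\Pi g|\le\|\Pi g\|$, only the variance bound remains.

Let $C_P$ be the covariance operator of $k(X,\cdot)$ under $P$. Then

$$\mathbb E\|C_P\|_{\rm HS}^2=\tfrac14\mathbb E\big(\xi(R_{13})-\xi(R_{23})-\xi(R_{14})+\xi(R_{24})\big)^2=O(1/d). \tag{8}$$

Consequently

$$\mathbb E\operatorname{Var}_Ph=\mathbb E\operatorname{tr}\big((I-\Pi)C_g(I-\Pi)C_P\big)\le\mathbb E\big[\|C_g\|_{\rm HS}\|C_P\|_{\rm HS}\big]=O(d^{-1-p/2}).$$

This is $o(1/d)$ because $p\ge1$. ∎

### B.4. Theorem 4.1

We first establish two helper lemmas.

**Lemma B.1 (Learning a Band).** *Fix $r<1$ and let $|m|^2=r$. Query $n$ independent uniform points of $\operatorname{Band}(m)$, with $n/d^p\to\infty$ and $p\ge1$. The expected posterior variance is at most $\rho_p(r)+o(1)$ for $f(x)$, uniformly over $x\in\operatorname{Band}(m)$. It is $o(1)$ for $u\cdot\nabla f(m)$, uniformly over unit $u\perp m$.*

*Proof.* Write $x=m+\sqrt{1-r}\,u$. The kernel becomes $\sum_la_l(u\cdot u')^l$, with $a_l=\xi^{(l)}(r)(1-r)^l/l!$. Expand it as $\sum_lb_l\Psi_l(u\cdot u')$ in Gegenbauer polynomials with $\Psi_l(1)=1$. Each $t^l$ is a convex combination of $\Psi_0,\dots,\Psi_l$ whose weight on $\Psi_l$ tends to one. Since $\sum a_l=\sum b_l=1$, it follows that $b_l\to a_l$.

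The harmonic component of degree $l$ is $f_l(u)=N_l\int\Psi_l(u\cdot u')f\,du'$, where $N_l=1/\int\Psi_l^2=O(d^l)$. The unbiased estimate $\frac{N_l}n\sum_i\Psi_l(u\cdot u_i)y_i$ has mean squared error at most $(1+\tau^2)N_l/n$, which vanishes for $l\le p$. The remaining components have total variance $1-\sum_{l\le p}b_l\to\rho_p(r)$. The posterior mean does at least as well as this estimate, which proves the first claim.

The variable $\sqrt{1-r}\,u\cdot\nabla f(m)$ has variance $a_1$, and its covariance with $f$ at $u'$ is $a_1u\cdot u'$. Its difference from $f_1(u)$ thus has variance $b_1-a_1\to0$. This proves the second claim. ∎

**Lemma B.2 (Finding the Band).** *For fixed $K$ and $\beta>0$, Algorithm 1 satisfies $X\cdot\hat m_K\to q_K$ in probability.*

*Proof.* First run the iteration with $\nabla f$ in place of $\nabla\mu$, producing $m_j$ and $e_j$. Then $m_i\cdot m_j=q_{\min(i,j)}$. Let $E_j$ project onto $\{e_1,\dots,e_j\}^\perp$. Omitting terms with index $-1$, define

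$$\Delta_j=\xi'(q_j)-\xi'(q_{j-1}),\qquad G_j=\frac{E_j(\nabla f(m_j)-\nabla f(m_{j-1}))}{\sqrt{\Delta_j}},\qquad\chi_j(y)=\frac{\xi'(m_j\cdot y)-\xi'(m_{j-1}\cdot y)}{\sqrt{\Delta_j}}.$$

Treat $m_0,\dots,m_j$ as fixed. For $v$ in the range of $E_j$, the covariance of $v\cdot G_j$ with $f(y)$ is $\chi_j(y)\,v\cdot y$. The gradient of this function is $0$ at $m_0,\dots,m_{j-1}$ and $\sqrt{\Delta_j}\,v$ at $m_j$. So the coordinates of $G_j$ are orthonormal functionals, orthogonal to those of $G_0,\dots,G_{j-1}$. By successive Gaussian conditioning, given $G_0,\dots,G_{j-1}$, the vector $G_j$ is standard Gaussian in the range of $E_j$, and

$$f(y)=f^\circ(y)+\chi_j(y)\,G_j\cdot y$$

with $f^\circ$ independent of $G_j$.

Let $c_{j+1}=\sqrt{q_{j+1}-q_j}=\beta(1-q)\sqrt{\Delta_j}$. Suppose inductively that $X\cdot e_i\to c_i$ for $i\le j$, and put $W=G_j\cdot X/\sqrt d-c_{j+1}$. Integration by parts in $G_j$ gives

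$$\frac{\mathbb E[W\,G_j\cdot X]}{\sqrt d}=\frac{\mathbb E|E_jX|^2}d+\frac\lambda{\sqrt d}\mathbb E\Big[W\big(\chi_j(X)|E_jX|^2-\chi_j(X^1)\,E_jX\cdot E_jX^1\big)\Big].$$

The inner bracket is bounded. By the induction hypothesis and Lemma 3.3, it converges in probability to $\sqrt{\Delta_j}\,[(1-q_j)-(q-q_j)]=c_{j+1}/\beta$. Subtracting $c_{j+1}\mathbb EW$ gives $\mathbb EW^2\le1/d+o(1)\sqrt{\mathbb EW^2}$. Since $|G_j|/\sqrt d\to1$, we get $X\cdot e_{j+1}\to c_{j+1}$. Hence $X\cdot m_K\to q_K$.

It remains to compare the two iterations. Sudakov–Fernique bounds the expected injective norm of $J_i$ by $i\sqrt d$, so

$$\mathbb E\sup_{|x|^2\le q}\|\nabla^2f(x)\|_{\rm op}\le\sqrt d\sum_{i\ge2}i^3q^{(i-2)/2}=O(\sqrt d).$$

Posterior covariances depend only on the query locations and decrease as locations are added. By Lemma B.1, the projected gradients of $\mu$ used in round $j$ therefore differ from those of $f$ at the same points by $o_{\mathbb P}(\sqrt d)$. If $\hat e_i-e_i\to0$ for $i\le j$, the Hessian bound shows that the vector normalized in round $j$ is $\sqrt{\Delta_j}\,G_j+o_{\mathbb P}(\sqrt d)$. Thus $\hat e_{j+1}-e_{j+1}\to0$, and by induction $\hat m_K-m_K\to0$. ∎

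*Proof of Theorem 4.1.* For the lower bounds, apply Lemma 3.4 to $P_f$, using Lemma 3.3, and let $\epsilon\downarrow0$ after $d\to\infty$. This gives

$$\sigma_T^2(X)\ge\rho_p(q)-o_{\mathbb P}(1). \tag{9}$$

Lemma 3.2(c) gives $\liminf\mathcal R\ge\rho_p(q)$. With $\omega=\delta_X-P_f$ we have $\mathbb EY=\mathbb E\iint k_T\,d\omega\,d\omega$, so (1) gives $\liminf\mathbb EY\ge\rho_p(q)$. Lemma 3.2(b) then gives the lower bound for $\mu_T$.

Now consider Algorithm 1. By Lemma B.2, $X$ is within $o_{\mathbb P}(1)$ of $\operatorname{Band}(\hat m_K)$; for $\beta=0$ this is automatic. Given $\hat m_K$, the locations of the last batch are independent of $X$. Lemma B.1 and the Lipschitz property of $\sigma_T$ yield $\limsup\mathcal V\le\rho_p(q_K)$. Letting $K\to\infty$ slowly gives $\mathcal V\to\rho_p(q)$, and then $\mathcal R\to\rho_p(q)$ by Lemma 3.2(a).

Combined with (9), this also gives $\sigma_T^2(X)\to\rho_p(q)$ in $L^2$. By Cauchy–Schwarz for $k_T$ and $\sigma_T\le1$,

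$$\mathbb E\Big(\int k_T(X,y)P_f(y)\,dy\Big)^2\le\mathbb E\,k_T(X^1,X^2)=\mathcal V-\mathbb EY\to0 .$$

So $Y\to\rho_p(q)$ in $L^2$, and Lemma 3.2(b) gives the third limit. ∎

### B.5. Theorem 4.2

Part (a) is (9), since Lemma 3.4 allows the design to depend on $f$.

For (b), rotation invariance makes $X$ uniform and independent of the design. The uniform measure is $0$-spread, so Lemma 3.4 and Lemma B.1 with $m=0$ give the limit of $\inf\mathcal V$.

Let $l=p+3$. For every $q\in[0,1]$, the vectors $(1,1,1)$ and $(l,(l+1)q,(l+2)q^2)$ are linearly independent, since $l(l+2)\ne(l+1)^2$. Hence some $\psi$ in the span of $t^l,t^{l+1},t^{l+2}$ has $\psi(1)=1$ and $\psi'(q)=0$, with coefficients bounded uniformly in $q$. Put $g(y)=\psi(X\cdot y)$ and $h=g-\Pi g$. Then $\|h\|^2\le\|g\|^2\le C(\xi,p)$.

The argument for (7), with $X$ uniform, gives $\mathbb E\|\Pi g\|^2=O(\sqrt{Td^{-l}})=o(1/d)$. Thus $\mathbb Eh(X)\to1$ and $\mathbb E\|\Pi g\|^4=o(1/d)$. By (8) and Cauchy–Schwarz,

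$$\mathbb E\operatorname{Var}_{P_f}(\Pi g)\le\mathbb E\big[\|C_{P_f}\|_{\rm HS}\|\Pi g\|^2\big]=o(1/d).$$

Since $\psi'(q)=0$, we have $|g(X^1)-g(X^2)|\le C|R_{01}-R_{02}|\max_{a=1,2}|R_{0a}-q|$. Lemma 3.3 and Cauchy–Schwarz give $\mathbb E\operatorname{Var}_{P_f}g=o(1/d)$. Lemma 3.2(c) with $n=0$ now yields $\liminf\mathcal R\ge1/C(\xi,p)$. ∎

### B.6. Proposition 4.3

Suppose that along a subsequence the set $S$ in question has volume greater than $(1-r)^{d/2}$. Fix $\eta>0$, and let $a\in\mathbb R^d$ maximize

$$\log\int_Se^{a\cdot x}dx-\frac{|a|^2}{2\eta d}.$$

Let $P\propto\mathbf 1_Se^{a\cdot x}$. The first-order condition shows that $P$ has mean $m=a/(\eta d)$. Maximality gives

$$\mathbb E_P\,e^{v\cdot(X-m)}\le e^{|v|^2/(2\eta d)}\quad\text{for all }v .$$

Pass to a subsequence on which $|m|^2\to r'$. The sub-Gaussian bound shows that $P$ is $r'$-spread.

Since $|a|\le\eta d$, the density of $P$ is at most $e^{2\eta d}(1-r)^{-d/2}$. For $0\le t<\sqrt{r'}$, the cap $\{x\cdot m\ge t|m|\}$ has $P$-mass tending to one. Comparison with its volume gives $1-r'\ge(1-r)e^{-4\eta}$, which is also true if $r'=0$.

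Thus $r'<1$, and $\rho_p(r')>\rho_p(r)-\epsilon$ for small $\eta$. Lemma 3.4 gives $\sigma_T^2(X)\ge\rho_p(r')-o_{\mathbb P}(1)$ under $P$. This contradicts $P(S)=1$. ∎

### B.7. Theorem 4.4

Write $\theta=\ell^{-2}=\xi'(1)$. Placing all queries at $X^1$ and averaging the observations gives $\sigma_T^2(X)\le2(1-\xi(R_{01}))+\tau^2/T$. By (4),

$$\lambda\,\mathbb E(1-\xi(R_{01}))=\mathbb Ef(X)\le\sqrt{\theta d}.$$

So this design has $\limsup\mathcal V\le2\sqrt\theta/\beta$, which is at most $\epsilon$ for large $\beta$.

For the lower bound we may assume $\epsilon$ is small. Take $\theta$ large, and put $H=\sqrt{d\log\theta}$ and $\delta=\epsilon/(8\sqrt\theta)$. Each $\sigma_t^2$ changes by at most $\epsilon/4$ over distance $\delta$. Let $\mathcal N$ be a maximal $\delta$-separated set, so that $|\mathcal N|\le(3/\delta)^d\le\theta^{2d/3}$. Define the increasing sets

$$\mathcal N_t=\{x\in\mathcal N:\sigma_t^2(x)\le1-\epsilon/2\}.$$

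Choose $A$, depending only on $p$ and $\epsilon$, with $\mathbb P(\mathrm{Poisson}(A)>p)\ge1-\epsilon/8$. Proposition 4.3 with $r=1-A/\theta$ gives $\operatorname{vol}\{\sigma_t^2\le1-\epsilon/4\}\le(A/\theta)^{d/2}$. This set contains the disjoint caps of radius $\delta/2$ about the points of $\mathcal N_t$. Hence

$$|\mathcal N_t|\le(48\sqrt A/\epsilon)^d,$$

a bound that does not involve $\theta$. Note also that $\mathcal N_t$ is determined by $(\mathcal D_{t-1},x_t)$, before $y_t$ is seen.

The following four events have probability tending to one.

1. *For all $t\le T$, $f-\mu_{t-1}\le\epsilon H$ on $\mathcal N_t$.* Given $(\mathcal D_{t-1},x_t)$, these residuals are centered Gaussians of variance at most one. For large $\theta$, the union bound $T(48\sqrt A/\epsilon)^d\theta^{-\epsilon^2d/2}$ tends to zero.

2. *For all $t\le T$, $\mu_{t-1}\le\sqrt\epsilon H$ on $\mathcal N_t\setminus\mathcal N_{t-1}$.* The increments of $\mu_t(x)$ are conditionally centered Gaussians of variance $\sigma_{t-1}^2(x)-\sigma_t^2(x)$. Stop just before $x$ enters $\mathcal N_t$. The accumulated variance is at most $\epsilon/2$, so the stopped value exceeds $\sqrt\epsilon H$ with probability at most $\theta^{-d}$. Take a union bound over $\mathcal N$.

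3. *$|f(y)-f(x)|\le\epsilon H$ whenever $x\in\mathcal N$ and $|y-x|\le\delta$.* On each cap the increments have expected supremum at most $\epsilon\sqrt d/8$, by Sudakov–Fernique, and variance at most $\epsilon^2/64$. Apply Gaussian concentration and a union bound.

4. *$\max f\ge cH$ for a universal $c>0$.* Apply Sudakov's minoration to a maximal $\theta^{-1/2}$-separated set, followed by concentration.

Assume $6\sqrt\epsilon\le c$. If $\sigma_T^2(y)\le1-\epsilon$, the nearest point of $\mathcal N$ lies in $\mathcal N_T$, and events 1–3 give $f(y)\le3\sqrt\epsilon H$. Events 3 and 4 give $f\ge4\sqrt\epsilon H$ on some cap of radius $\delta$. Therefore

$$P_f\{\sigma_T^2\le1-\epsilon\}\le(3/\delta)^de^{-\lambda\sqrt\epsilon H}.$$

This tends to zero for large $\beta$, so $\liminf\mathcal V\ge1-\epsilon$. ∎

## C. Limitations and Future Work

Our results are asymptotic. They concern the sphere, a known kernel and no bias function. They count queries, and do not address the cost of computing $\hat f^\star$. The lower bounds apply to the algorithms of [1], but we do not determine whether those algorithms attain the optimal weighted variance. The non-adaptive Bayes risk is bounded below rather than computed, and Theorem 4.4 concerns $\mathcal V$ only.

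Outside Assumption 3.1 the exact limits remain open. When the limiting overlap takes two values, we conjecture that the optimal weighted variance is $\rho_p$ at the smaller value for adaptive strategies, and at the larger value for known-target designs.
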